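# When Is Moment Matching Sufficient for Model-X Knockoffs? A Sharp Effect-Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knockoffs are usually generated by matching moments of the covariates. We determine when this practice controls the false discovery rate (FDR) for nonlinear responses and locally dependent, possibly discrete, covariates. The deciding quantity is the largest influence $\delta$ of a single covariate on the response law and on the fitted model. If $m\ge2$ moments are matched, the FDR inflation is at most $\sqrt n\,\delta^m$, up to logarithmic factors. This holds for every statistic computed in polylogarithmically many steps by a first-order method whose gradients receive a vanishing Gaussian perturbation. Examples include penalized generalized linear models and neural networks. No sparsity, minimum signal strength or correct specification of the fit is needed. The threshold $\delta=n^{-1/(2m)}$ is sharp up to logarithms. In a logistic model with $s$ effects of size $s^{-1/2}$, Gaussian knockoffs are valid once $s$ exceeds $\sqrt n$ by a polylogarithmic factor, while their FDR can be arbitrarily close to one when $s\ll\sqrt n$.

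## 1 Introduction

Model-X knockoffs (Candès et al., 2018) select variables by comparing each covariate with a synthetic control. The FDR guarantee holds for any response model and any importance statistic, but constructing the controls requires the distribution of $X\in\mathbb R^p$. Most applications use only its mean, which we take to be zero, and its covariance $\Sigma_X$. For a suitable diagonal matrix $D$, the *Gaussian knockoffs generator* draws

$$\widehat X\mid X\sim\mathcal N\big((I-D\Sigma_X^{-1})X,\ 2D-D\Sigma_X^{-1}D\big).\tag{1}$$

This generator is applied to genotypes (Chen et al., 2024) and combined with neural networks (Lu et al., 2018). Deep knockoffs (Romano et al., 2020) also aim to match higher moments.

Fan, Gao, Lv and Xu (2025), henceforth FGLX, asked whether moment matching suffices for asymptotic FDR control. Their main text proves that it does for marginal correlations with independent covariates, and for least squares and the debiased Lasso in a linear model. Each result assumes a diverging number of strong signals. Their simulations suggest validity for nonlinear responses with dependent binary covariates as well, and they leave higher-order matching open. This leads to two questions.

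- When is moment matching valid if the covariates are dependent and non-Gaussian, the response is nonlinear, and the statistic comes from a general learning algorithm?
- What is gained by matching more than two moments?

One inequality answers both. Let $\delta$ bound the influence of any single coordinate on the response law and on the fit. In a generalized linear model, $\delta$ bounds the true and fitted coefficients. With $m$ matched moments and target level $q$, we prove

$$\mathrm{FDR}\le q\,\{1+\mathrm{polylog}(np)\cdot\sqrt n\,\delta^m\}$$

whenever the last term is small, for all statistics computed from slightly perturbed gradients. We also show that FDR control can fail as soon as $\sqrt n\,\delta^m\to\infty$. Two moments therefore tolerate effects up to $n^{-1/4}$, three up to $n^{-1/6}$, and so on. These sizes are far above the detection scale $\sqrt{\log p/n}$. The favorable setting is one with many small effects, as for a polygenic trait. Our counterexample also shows that the result for correlated features in the supplement of FGLX needs an additional hypothesis (Remark 3).

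Earlier robustness results do not reach this setting. The bound of Barber et al. (2020) involves a log-likelihood ratio between true and working conditional distributions, which diverges under fixed misspecification. The coupling method of Fan, Gao and Lv (2025) needs approximate knockoffs that are close to exact ones, and FGLX show that this fails for Rademacher covariates. Katsevich and Ramdas (2022) calibrate a single test from two moments, but these are conditional moments of one covariate given the rest.

On the technical side, the closest work is Han (2025). It proves universality of first-order methods for matrices with independent entries, with an additive error for smooth test functions. Lahiry and Sur (2024) treat regularized estimators in block-dependent linear models. Our FDR argument instead needs a multiplicative comparison of rare events involving all $p$ statistics. We obtain it by Lindeberg replacement (Chatterjee, 2006), in the low-influence spirit of Mossel et al. (2010). We also use local expansions from Stein's method (Rinott and Rotar, 2003) and the likelihood ratio of noisy gradient descent, familiar from differential privacy (Abadi et al., 2016). The key step is to write the replacement errors of all rows as one martingale. The resulting cancellation gives the sharp exponent.

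Section 2 presents the general result. Section 3 applies it to generator (1), proves sharpness, and treats unperturbed estimators. Section 4 discusses limitations. The remaining proofs are in the Supplementary Material.

### 1.1 Notation

We take $n\ge2$ and write $|\cdot|$ for the Euclidean norm. For a tuple $k=(k_1,\dots,k_l)$, let $|k|=l$ and $\partial_k=\partial_{k_1}\cdots\partial_{k_l}$. For a matrix $A$, let $\|A\|_*$ be its largest absolute row or column sum, so that $\|A\|_{\rm op}\le\|A\|_*$. The matrix $P_j$ swaps coordinates $j$ and $j+p$ of $\mathbb R^{2p}$. A *dependency graph* for a random vector is a graph on its coordinates in which disjoint sets joined by no edge index independent subvectors. A vector is *$b$-dependent* if joining indices at distance at most $b$ gives a dependency graph.

## 2 A general framework

### 2.1 Model setting and gradient-based knockoff statistics

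Let $Z=(X,\widehat X)$, where $\widehat X$ is independent of $Y$ given $X$. We observe $n$ independent copies $(Z_i,Y_i)$. Given $X=x$, the response has a positive density $f(y\mid x)$ on an arbitrary measure space, defined for all $x\in\mathbb R^p$. The null set $\mathcal H_0$ consists of those $j$ for which $f$ does not depend on $x_j$.

Given statistics $W\in\mathbb R^p$, the knockoff+ filter selects $\{j:W_j\ge T_q\}$, where

$$T_q=\min\Big\{t\in\{|W_j|\}_{j\le p}\setminus\{0\}:\ \frac{1+\#\{j:W_j\le-t\}}{\#\{j:W_j\ge t\}\vee1}\le q\Big\},\qquad\min\emptyset=\infty.$$

The FDR is the expected fraction of selected variables that are null.

Put $Z_{i,0}=1$. A *first-order method* runs for $J$ rounds. In round $t$, it uses its earlier answers and an independent random seed to choose a set $S_t\subset\{0,\dots,2p\}$ and a residual function $\rho_t(z,y)$. It then receives

$$G_t=\frac1{\sqrt n}\sum_{i=1}^n Z_{i,S_t}\,\rho_t(Z_i,Y_i)+\sigma N_t,\tag{2}$$

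where $N_t$ is a fresh standard Gaussian vector. The *transcript* $\mathcal T$ consists of the seed and $G_1,\dots,G_J$. Let $\mathcal T^{(j)}$ be the transcript when every $Z_i$ is replaced by $P_jZ_i$.

A *gradient-based knockoff statistic* is any measurable function $W=W(\mathcal T)$ with the usual flip-sign property. That is, $W(\mathcal T^{(j)})$ has the law of $W(\mathcal T)$ with its $j$th sign reversed. Neither the update rules nor the map $W$ need be continuous.

### 2.2 An invariance principle and FDR control

Fix $m\ge2$. Let $\delta\in[n^{-1/2},1]$, and let $K\ge2\vee\log(np)$ be a common bound for the secondary parameters. Both may depend on $n$. We impose three conditions.

**(A1)** (Local dependence.) We have $Z=AV$ for a deterministic matrix with $\|A\|_*\le K$. The vector $V$ satisfies $\|V\|_\infty\le K$ and has a dependency graph of degree at most $K$. Also, $\|\mathbb EZ\|_\infty\le K/\sqrt n$.

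**(A2)** (Influence on the response.) The function $\log f(y\mid\cdot)$ is $C^{m+1}$. The envelope
$$\Xi(x,y)=\sup\big\{\delta^{-|k|}|\partial_k\log f(y\mid x')|:\ 1\le|k|\le m+1,\ \|x'-x\|_1\le1/\delta\big\}$$
satisfies $\int e^{\Xi(x,y)/K}f(y\mid x)\,dy\le2$ for every $x$.

**(A3)** (Influence on the fit.) We have $J\le K$ and $\sigma\ge1/K$. Each $\rho_t(\cdot,y)$ is $C^{m+1}$, with $|\partial_k\rho_t|\le K\delta^{|k|}$ for $0\le|k|\le m+1$. If $\rho_t$ depends on $z$, then $|S_t|\le Kn$.

Section 3.1 removes the boundedness and exact independence in (A1) by approximation.

*Example 1 (responses).* Suppose $|\partial_k\mathcal F|\le C\delta^{|k|}$ for $1\le|k|\le m+1$. This holds for a multi-index model whose link has bounded derivatives and whose coefficients are bounded by $\delta$. Then (A2) holds for $Y=\mathcal F(X)+\xi$ with standard Gaussian $\xi$, and for a binary $Y$ with log-odds $\mathcal F(X)$. No regularity of $\rho_t$ in $y$ is required. Hence any measurable function of such a response and independent randomness is also covered, including probit, ordinal and censored outcomes.

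*Example 2 (statistics).* One round with $\rho_1=y$, clipped at $\pm K$, gives all marginal correlations, with no bound on $p$ beyond $\log(np)\le K$. The choice $\rho_t=\ell'(y,\theta_{t-1}^\top z)$ gives the gradient of a loss $\ell$. For the logistic or pseudo-Huber loss, (A3) is enforced by clipping the iterates to $\|\theta_t\|_\infty\le\delta$, whatever the penalty. Smooth neural networks of fixed depth and polylogarithmic width, with bounded activations and weights, are covered by clipping the input weights at $\delta$. When $p\gg n$, the first round can screen the feature–knockoff pairs down to $O(n)$, and the fit can then use the same data.

*Example 3 (the perturbation is needed).* The coordinates of (2) typically fluctuate at order one, and (A3) allows $\sigma\to0$. However, $\sigma=0$ is impossible at this generality. Take independent Rademacher covariates, independent Gaussian knockoffs, $\rho_1=1$ and $\sigma=0$. Then
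$$W_j=\mathbf 1\{\sqrt nG_{1,j}\in\mathbb Z\}-\mathbf 1\{\sqrt nG_{1,j+p}\in\mathbb Z\}=1$$
almost surely for every $j$, even under the global null.

We measure moment mismatch through joint cumulants:
$$\eta_l=\max_{j\le p}\sum_{|k|=l}\big|\mathrm{cum}_k(P_jZ)-\mathrm{cum}_k(Z)\big|,\qquad \kappa=\delta^m+\sum_{l=1}^m\eta_l\,\delta^{l-1}.$$
If the moments of $Z$ up to order $m$ are invariant under swaps, then $\kappa=\delta^m$.

**Theorem 1.** *There is a constant $C_m$, depending only on $m$, with the following property. Assume (A1)–(A3) and $\varepsilon:=K^{C_m}\sqrt n\,\kappa\le1$. Then for every $j\in\mathcal H_0$ and every measurable $\Psi$ with values in $[0,1]$,*
$$e^{-\varepsilon}\le\frac{\mathbb E\Psi(\mathcal T^{(j)})+(np)^{-10}}{\mathbb E\Psi(\mathcal T)+(np)^{-10}}\le e^{\varepsilon}.$$

A null covariate may be binary while its knockoff is continuous. Theorem 1 says that the entire training trajectory still cannot tell them apart, even through events of polynomially small probability.

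**Theorem 2.** *Under the conditions of Theorem 1, every gradient-based knockoff statistic satisfies, for every $q\in(0,1)$,*
$$\mathrm{FDR}\le q(1+4\varepsilon).$$

*Proof of Theorem 2.* We use the leave-one-out argument of Barber et al. (2020). Let $T^j$ be the threshold computed after replacing $W_j$ by $|W_j|$, and put
$$\Psi_j^\pm=\frac{\mathbf 1\{\pm W_j\ge T^j\}}{1+\#\{k\in\mathcal H_0\setminus\{j\}:W_k\le-T^j\}}.$$
If $j$ is selected, then $T^j=T_q$. The definition of $T_q$ therefore gives $\mathrm{FDR}\le q\sum_{j\in\mathcal H_0}\mathbb E\Psi_j^+$. Reversing the sign of $W_j$ exchanges $\Psi_j^+$ and $\Psi_j^-$, so Theorem 1 yields
$$\mathbb E\Psi_j^+\le e^\varepsilon\,\mathbb E\Psi_j^-+(e^\varepsilon-1)(np)^{-10}.$$

Let $I=\{j\in\mathcal H_0:W_j\le-T^j\}$, and take $j,k\in I$ with $T^j\le T^k$. Both $W_j$ and $W_k$ are at most $-T^j$, so the two modified vectors have the same counts at level $T^j$. Hence $T^k=T^j$. It follows that $\Psi_j^-\le1/|I|$ for $j\in I$, and so $\sum_{j\in\mathcal H_0}\Psi_j^-\le1$. Summing over $j$ and using $e^\varepsilon-1\le2\varepsilon$ completes the proof. ∎

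**Remark 1.** Suppose $A=I$ and $m$ moments are matched exactly. The proof for a null $j$ then moves and differentiates only coordinates within graph distance $m$ of $\{j,j+p\}$. The derivative bounds in (A2) and (A3) are needed only in those coordinates. If some effects are large, Theorem 2 therefore still bounds the contribution to the FDR of all nulls outside their neighborhoods.

## 3 The effect-size threshold

### 3.1 The Gaussian knockoffs generator

We first give a heuristic for the exponent. Suppose $\mathbb E[Y\mid X]=g(\beta^\top X)$ and $\beta_j=0$. Under (1), the contrast $X_j-\widehat X_j$ is uncorrelated with $\beta^\top X$, but it need not be independent of it. The leading term of its covariance with $Y$ is
$$\tfrac12\,\mathbb Eg''(\beta^\top X)\sum_{k,l}\beta_k\beta_l\,\mathrm{cum}(X_j-\widehat X_j,X_k,X_l).$$
Under local dependence this is $O(\|\beta\|_\infty^2)$. It is smaller than the sampling error $n^{-1/2}$ when $\|\beta\|_\infty\ll n^{-1/4}$.

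For the formal statement, let $\mathsf M\ge1$ be a constant.

**(G1)** We have $\mathbb EX=0$ and $\mathbb Ee^{|X_k|/\mathsf M}\le2$ for all $k$. For every integer $b\ge1$, $X$ can be coupled with a $b$-dependent vector $X^{(b)}$ such that $\max_k\mathbb P(X_k\ne X_k^{(b)})\le\mathsf Me^{-b/\mathsf M}$.

**(G2)** The eigenvalues of $\Sigma=\begin{pmatrix}\Sigma_X&\Sigma_X-D\\\Sigma_X-D&\Sigma_X\end{pmatrix}$ lie in $[1/\mathsf M,\mathsf M]$.

The coupling in (G1) exists for hidden Markov models, a standard description of genotypes (Sesia et al., 2019), if the transitions satisfy a uniform Doeblin condition. Set $X_k^{(b)}=X_k$ if the chain starts or regenerates within the last $b$ steps, and $X_k^{(b)}=0$ otherwise.

It also exists for binary covariates obtained by thresholding a Gaussian vector with a banded, well-conditioned precision matrix $\Omega$, the type of design simulated by FGLX. In that case one truncates the binomial series for $\Omega^{-1/2}$ at a degree proportional to $b$.

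**Theorem 3.** *Let the knockoffs be generated by (1). Assume (G1), (G2), and (A2)–(A3) with $m=2$. Then there is a constant $C=C(\mathsf M)$ such that every gradient-based knockoff statistic satisfies*
$$\mathrm{FDR}\le q+K^{C}\sqrt n\,\delta^2 .$$

For polylogarithmic $K$, the FDR is asymptotically controlled whenever $\delta\le n^{-1/4}(\log np)^{-C'}$ with $C'$ large enough. If $\delta\le n^{-1/4-c}$, then $J$, $1/\sigma$ and $\log p$ may all grow as small powers of $n$.

**Remark 2.** Suppose (1) uses an estimate $\widehat\Sigma_X$ from an independent reference sample. If $\widehat\Sigma_X$ has bandwidth at most $K$ and satisfies (G2), then Theorem 3 holds conditionally on that sample, with the additional term $K^C\sqrt n\,\delta\,\|\widehat\Sigma_X-\Sigma_X\|_*$ (Section B.1). Apart from powers of $K$, accuracy $n^{-1/4}$ thus suffices throughout the valid range.

### 3.2 Sharpness

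Fix $m\ge2$ and $d\ge1$. Let $s\le n$ be a multiple of $m$ with $s\to\infty$, and put $\delta=s^{-1/2}$. Let $X$ consist of $s/m$ independent blocks of size $m+d$. Each block has density

$$1+\frac1{2d}\prod_{k=1}^m\mathrm{sgn}(x_k)\sum_{l=1}^d\mathrm{sgn}(x_{m+l})\tag{3}$$

with respect to $\mathcal N(0,I_{m+d})$. Then $\Sigma_X=I$, and (1) with $D=I$ produces independent standard Gaussian knockoffs.

Each product of signs in (3) involves $m+1$ coordinates. Hence any $m$ coordinates of $Z$ are independent standard Gaussians, and $m$ moments are matched exactly. Let $\mathcal H_1$ contain the first $m$ coordinates of every block, and let $\psi$ be the logistic function.

**Theorem 4.** *Fix $q\in(0,1)$. There are constants $\beta_0$ and $C$, depending only on $m$, for which the following holds. Let*
$$\mathbb P(Y=1\mid X)=\psi\Big(\beta_0+\delta\sum_{k\in\mathcal H_1}X_k\Big),$$
*and use the marginal correlation statistic $W_j=|G_{1,j}|-|G_{1,j+p}|$, with $\rho_1=y$ and $\sigma\in[0,1]$.*

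1. *If $s\ge n^{1/m}(\log n)^C$ and $\sigma\ge1/\log n$, then $\limsup\mathrm{FDR}\le q$. If also $s\log n=o(n)$, then all of $\mathcal H_1$ is selected with probability tending to one.*
2. *If $s=o(n^{1/m})$, then $\mathrm{FDR}\to d/(d+m)$.*
3. *If $s=o(n^{1/m})$ and $Y$ is instead independent of $X$, then the statistic $W_j=G_{1,j}-G_{1,j+p}$ with $\rho_1(z)=\cos(\delta\sum_{k=1}^{2p}z_k-m\pi/2)$ has $\mathrm{FDR}\to1$.*

Parts 1 and 2 exhibit a phase transition at $s=n^{1/m}$ within a single family. Since $d$ is arbitrary, the limiting FDR can be arbitrarily close to one. Parts 2 and 3 show that the influence bounds on the response and on the fit are separately necessary, each with exponent $1/(2m)$.

**Remark 3.** Take $m=2$ in part 2, and replace $Y$ by $\mathbb E[Y\mid X]$ plus independent standard Gaussian noise. The proof is unchanged and also applies to the threshold without the $+1$. Here $\Sigma=I$, the signal strengths are of order $\sqrt{n/s}\gg\log p$, and each signal statistic is positive with probability tending to one. The example thus satisfies conditions (D1)–(D4) in Section D of the supplement of FGLX (version of February 9, 2025), but violates the conclusion stated there. The proof there treats a null covariate as centered given $Y$, which can fail under dependence. The example does not contradict the theorems in their main text.

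### 3.3 Unperturbed penalized estimators

For a stable estimator, the perturbation can be confined to the proof. Let $\ell(y,\cdot)$ be convex, with continuous derivatives of orders one to four bounded by $K$. For $\lambda\ge0$ and $\mu\in[1/K,K]$, define

$$\widehat\theta=\arg\min_{\|\theta\|_\infty\le\delta}\ \frac1n\sum_{i=1}^n\ell(Y_i,\theta^\top Z_i)+\lambda\|\theta\|_1+\frac\mu2|\theta|^2,\qquad W_j^\circ=\sqrt n\,\big(|\widehat\theta_j|-|\widehat\theta_{j+p}|\big).$$

This is the ordinary elastic net whenever the unconstrained solution lies in the box. The loss need not correspond to the true model.

**Corollary 1.** *Use generator (1), and assume (G1), (G2), and (A2) with $m=2$. Let $K=n^{o(1)}$, $2p\le Kn$ and $\delta\le n^{-1/4-c}$ for some $c>0$. Then there is $c'>0$ such that, with $\gamma=n^{-c'}$ and uniformly over $t>\gamma$,*
$$\#\{j\in\mathcal H_0:W_j^\circ\ge t\}\le(1+o_P(1))\,\#\{j\in\mathcal H_0:W_j^\circ\le-t+2\gamma\}+o_P(\gamma p+\log n).$$

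Consequently, the unperturbed filter has false discovery proportion at most $q+o_P(1)$, provided that $T_q>\gamma$ and the number of selections dominates
$$\gamma p+\log n+\#\{j:-T_q<W_j^\circ\le-T_q+2\gamma\}.$$
Theorems 2 and 3 need no such proviso.

## 4 Discussions

For locally dependent covariates, the number of moments to match is set by the size of individual effects. Effects of size $n^{-\alpha}$ are tolerated when $m>1/(2\alpha)$, and in general not when $m<1/(2\alpha)$. Within the valid range, the analyst may use a misspecified or nonconvex model and tune it from the transcript.

Sharpness here refers to the class of models and statistics. A particular statistic can do better in a particular model, as the linear-model results of FGLX show for large coefficients. We have not optimized $C_m$, so our bounds identify rates and are not numerically informative at moderate $n$. Strong latent factors, and moments estimated from the analysis sample itself, remain outside our results.

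# Supplementary Material

## A Proofs for Section 2

We write $x\lesssim y$ if $x\le K^Cy$, where $C$ depends only on $m$. These exponents do not depend on $C_m$, which is chosen last. The assumption $\varepsilon\le1$ gives $\kappa\le1$ and $\delta\le K^{-C_m/m}$. We may therefore assume $K^C\delta\le1$ for each of the finitely many exponents $C$ for which this is needed. Fix $j\in\mathcal H_0$ and put $r=2\vee\lceil\log(np)\rceil$, so that $r\lesssim1$.

### A.1 A local expansion of the swap

**Lemma 1.** *There are signed measures $\mu_k$ on $\mathbb R^{2p}$, for $1\le|k|\le m+1$, which are functions of $V$ and have the following properties. The functional $\Lambda h=\sum_k\int\partial_kh\,d\mu_k$ satisfies*
$$\mathbb Eh(P_jZ)-\mathbb Eh(Z)=\mathbb E\Lambda h\qquad\text{for all }h\in C^{m+1}(\mathbb R^{2p}).$$
*Moreover:*

- *(i) $\mu_k=0$ unless $k$ contains $j$ or $j+p$;*
- *(ii) $\mu_k$ is supported on points $z$ with $\|z-Z\|_1\lesssim1$;*
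- *(iii) $\sum_k\delta^{|k|-1}|\mu_k|(\mathbb R^{2p})\lesssim\kappa$.*

*Proof.* Call $g\mapsto\sum_{|k|=l}\int\partial_kg\,d\mu_k$ a *remainder of order $l$* if its measures are functions of $V$, satisfy (ii), and have total variation $\lesssim1$ after summing over $k$.

*Step 1: expansion against a local variable.* Let $\zeta$ be a function of $V_S$ with $|\zeta|\lesssim1$, and let $L\ge0$ satisfy $|S|+L\le m$. We claim that

$$\mathbb E[\zeta g(Z)]=\mathbb E[(\mathcal Qg)(Z)]+\mathbb E\mathcal Rg\qquad\text{for all }g\in C^{L+1}.\tag{A.1}$$

Here $\mathcal Q$ is a deterministic constant-coefficient differential operator of order at most $L$, and $\mathcal R$ is a remainder of order $L+1$.

Let $\bar S$ consist of $S$ and its neighbors. Let $A_a$ be column $a$ of $A$, and put $w=-\sum_{a\in\bar S}V_aA_a$. Then $\|w\|_1\lesssim1$, and $Z+w$ is independent of $\zeta^\circ=\zeta-\mathbb E\zeta$. Taylor expansion of the identity $\mathbb E[\zeta^\circ g(Z+w)]=0$ gives

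$$\mathbb E[\zeta g(Z)]=\mathbb E\zeta\,\mathbb Eg(Z)-\sum_{l=1}^L\frac{\mathbb E[\zeta^\circ(w\cdot\nabla)^lg(Z)]}{l!}-\mathbb E\Big[\zeta^\circ\int_0^1\frac{(1-t)^L}{L!}(w\cdot\nabla)^{L+1}g(Z+tw)\,dt\Big].$$

The last term is the expectation of a remainder of order $L+1$. This proves the claim for $L=0$. For $L\ge1$, the $l$th middle term is a combination of $|\bar S|^l\lesssim1$ terms
$$\mathbb E\big[\zeta^\circ V_{a_1}\cdots V_{a_l}\,(A_{a_1}\cdot\nabla)\cdots(A_{a_l}\cdot\nabla)g(Z)\big].$$
The factor $\zeta^\circ V_{a_1}\cdots V_{a_l}$ involves at most $|S|+l$ coordinates of $V$. Applying the induction hypothesis with $L-l$, and using $\|A_a\|_1\le K$, proves (A.1).

*Step 2: expansion of the swap.* We have $P_jZ=Z+Uv$, where $U=Z_{j+p}-Z_j$ and $v=e_j-e_{j+p}$. Thus $h(P_jZ)-h(Z)$ equals $\sum_{l=1}^mU^l(v\cdot\nabla)^lh(Z)/l!$ plus a Taylor remainder of order $m+1$.

Each $U^l$ is a combination of monomials of degree $l$ in $V$, whose coefficients have absolute sum at most $(2K)^l$. Apply (A.1) to each monomial, with $L=m-l$ and $g=(v\cdot\nabla)^lh$. This gives

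$$\mathbb Eh(P_jZ)-\mathbb Eh(Z)=\mathbb E[(\mathcal Qh)(Z)]+\mathbb E\mathcal Rh,\tag{A.2}$$

where $\mathcal Q$ has constant coefficients and order at most $m$, and $\mathcal R$ is a remainder of order $m+1$. Every term of $\mathcal R$ contains $v\cdot\nabla$, so $\mathcal R$ satisfies (i).

*Step 3: identification of $\mathcal Q$.* Put
$$\Gamma(t)=\sum_{l=1}^m\frac1{l!}\sum_{|k|=l}\{\mathrm{cum}_k(P_jZ)-\mathrm{cum}_k(Z)\}\,t_{k_1}\cdots t_{k_l}.$$
Let $\varphi(t)=\sum_\alpha\varphi_\alpha t^\alpha$ be the Taylor polynomial of degree $m$ of $e^{\Gamma(t)}-1$. By the definition of cumulants,
$$\mathbb Ee^{t\cdot P_jZ}-\mathbb Ee^{t\cdot Z}=\varphi(t)\,\mathbb Ee^{t\cdot Z}+O(|t|^{m+1})\qquad\text{as }t\to0.$$
Differentiate at $t=0$ and compare with (A.2). The operator $\mathcal Q'=\mathcal Q-\varphi(\nabla)$ then satisfies $\mathbb E[(\mathcal Q'h)(Z)]=0$ for all polynomials $h$ of degree at most $m$.

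If $\mathcal Q'\ne0$, choose a nonzero coefficient $c_\alpha$ of minimal degree and take $h(z)=z^\alpha$. Then $\mathcal Q'h=\alpha!\,c_\alpha\neq0$, a contradiction. Hence $\mathcal Q=\varphi(\nabla)$.

Every monomial of $\Gamma$ contains $t_j$ or $t_{j+p}$, so the same holds for $\varphi$. Moreover,
$$\sum_\alpha|\varphi_\alpha|\,\delta^{\deg\alpha}\le\exp\Big(\sum_{l\le m}\eta_l\delta^l\Big)-1\le2\delta\kappa.$$
Represent $\mathcal Q$ by point masses at $Z$ and add the measures of $\mathcal R$. The latter contribute $\lesssim\delta^m$ to the sum in (iii). All three properties follow. ∎

### A.2 A norm bound

For $u\in[0,1]$, let $\omega_1,\dots,\omega_n$ be independent Bernoulli$(u)$ variables, independent of the data. Put $Z_i^u=P_j^{\omega_i}Z_i$. Let $\mathbf Z^u$ be the matrix with rows $(1,Z_i^u)$, and let
$$\nu=\max_{|S|\le Kn}\|\mathbf Z^u_{\cdot,S}\|_{\rm op}.$$

**Lemma 2.** *We have $\|\nu\|_{L^r}\lesssim\sqrt n$.*

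*Proof.* Let $(x_0,x)$ be a unit vector with at most $Kn$ nonzero entries. Then $|x_0+x^\top\mathbb EZ|\lesssim1$ and $|A^\top x|\le K$.

Properly color the dependency graph with at most $K+1$ colors. Coordinates of one color are mutually independent. Hoeffding's inequality for each color, followed by the triangle inequality, shows that $x_0+x^\top Z$ has sub-Gaussian norm at most some $\tau\lesssim1$. The same holds for $P_jZ$. Therefore
$$\mathbb E\exp\{|\mathbf Z^u(x_0,x)|^2/\tau^2\}\le2^n.$$

Taking a $1/2$-net of the sphere for every support requires at most $(10p+10)^{Kn}$ points in total. Hence $\mathbb E\exp\{\nu^2/(4\tau^2)\}\le2^n(10p+10)^{Kn}$. The claim follows because $\log p\le K$ and $r\lesssim1$. ∎

### A.3 Proof of Theorem 1

**Interpolation.** Generate $V_i$ first, and then draw $Y_i$ from $f(\cdot\mid X_i)$. We write $f(y\mid z)$ and $\Xi(z,y)$ for these functions evaluated at the first $p$ coordinates of $z$. Let $\mathcal V$ be the $\sigma$-field generated by all the $V_i$ and $\omega_i$. Since $j$ is null, given $\mathcal V$ the responses are independent with densities $f(\cdot\mid Z_i^u)$.

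Run the method on $(Z_i^u,Y_i)_{i\le n}$, and let $\Phi(u)$ be the expectation of $\Psi$. We must compare $\Phi(0)$ with $\Phi(1)$.

Let $h_i(z)$ be the expectation of $\Psi$ when the $i$th design row is $z$ and the other design rows are fixed at their values $Z_{i'}^u$. The expectation is over the responses, each drawn from $f$ given its row, and over the seed and perturbations. The function $h_i$ depends only on the other rows, and

$$\Phi'(u)=\sum_{i=1}^n\mathbb E[h_i(P_jZ_i)-h_i(Z_i)].\tag{A.3}$$

**Change of measure.** With $z_0=1$, define
$$\Delta_{i,t}(z)=\frac{z_{S_t}\rho_t(z,Y_i)-Z^u_{i,S_t}\rho_t(Z_i^u,Y_i)}{\sigma\sqrt n},$$
$$L_{i,t}(z)=\frac{f(Y_i\mid z)}{f(Y_i\mid Z_i^u)}\exp\Big\{\sum_{s\le t}\Big(\langle\Delta_{i,s}(z),N_s\rangle-\tfrac12|\Delta_{i,s}(z)|^2\Big)\Big\}.$$

For fixed responses, seed and earlier answers, changing row $i$ to $z$ leaves $(S_t,\rho_t)$ unchanged and shifts the mean of $G_t$ by $\sigma\Delta_{i,t}(z)$. Thus $L_{i,J}(z)$ is the likelihood ratio of the responses and transcript, and

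$$h_i(z)=\mathbb E[\Psi L_{i,J}(z)\mid\mathcal V].\tag{A.4}$$

Put $\Xi_i=\Xi(Z_i^u,Y_i)$. On the ball $\|z-Z_i^u\|_1\le1/(2K\delta)$, the derivatives of $L_{i,J}$ up to order $m+1$ are bounded by
$$c\,(1+\Xi_i)^{m+1}\exp\Big\{\frac{\Xi_i}{2K}+c\sum_s|N_s|\Big\}$$
for some finite deterministic $c$. This bound is integrable, so (A.4) can be differentiated on the ball. The same argument at an arbitrary base point shows that $h_i\in C^{m+1}(\mathbb R^{2p})$.

Let $\Lambda_i$, with measures $\mu_{i,k}$, be the functional of Lemma 1 built from $V_i$. By (ii), these measures are supported on a ball $\mathcal B_i=\{z:\|z-Z_i^u\|_1\le K^C\}$, which lies inside the preceding ball. Apply Lemma 1 to (A.3) conditionally on the other rows, and then use (A.4). We obtain

$$\Phi'(u)=\mathbb E[\Psi R_J],\qquad R_t=\sum_{i=1}^n\Lambda_iL_{i,t}.\tag{A.5}$$

Let $\mathcal G_t$ be generated by $\mathcal V$, the responses, the seed and $N_1,\dots,N_t$. For each $z$, the process $L_{i,t}(z)$ is a $\mathcal G_t$-martingale. Differentiating and integrating shows that $R_t$ is a martingale too. The function $L_{i,0}$ depends on neither $z_j$ nor $z_{j+p}$, so Lemma 1(i) gives $R_0=0$.

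**Derivative bounds.** Let $z\in\mathcal B_i$, $0\le|k|\le m+1$ and $l=|k|\vee1$. Then

$$\sigma\sqrt n\,\partial_k\Delta_{i,t}(z)=\alpha\,Z^u_{i,S_t}+w,\qquad|\alpha|\lesssim\delta^l,\quad|w|\lesssim\delta^{l-1},\tag{A.6}$$

where the scalar $\alpha$ vanishes if $\rho_t$ does not depend on $z$. Indeed, for $|k|=0$ take
$$\alpha=\rho_t(z,Y_i)-\rho_t(Z_i^u,Y_i),\qquad w=(z-Z_i^u)_{S_t}\,\rho_t(z,Y_i).$$
For $|k|\ge1$ take
$$\alpha=\partial_k\rho_t,\qquad w=(z-Z_i^u)_{S_t}\,\partial_k\rho_t+\sum_{a=1}^{|k|}(e_{k_a})_{S_t}\,\partial_{k\setminus k_a}\rho_t .$$

If $\alpha\ne0$, then $|S_t|\le Kn$, and so $|Z^u_{i,S_t}|\lesssim\sqrt n$. Since $n^{-1/2}\le\delta$, (A.6) implies

$$|\partial_k\Delta_{i,t}(z)|\lesssim\delta^{|k|\vee1}.\tag{A.7}$$

Write $\|\cdot\|_{r,\mathcal V}$ for the conditional $L^r$ norm given $\mathcal V$. Integrating out $N_t,\dots,N_1$ in turn and using (A2), we get
$$\mathbb E[L_{i,t}(z)^{2r}\mid\mathcal V]\le\exp(2r^2JK^C\delta^2)\,\mathbb E[\exp(2rK^C\delta\,\Xi_i)\mid\mathcal V]\le2e.$$
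The last step uses the smallness of $\delta$.

For $|k|\ge1$,
$$\partial_k\log L_{i,t}=\partial_k\log f(Y_i\mid z)+\sum_{s\le t}\Big(\langle\partial_k\Delta_{i,s},N_s\rangle-\tfrac12\partial_k|\Delta_{i,s}|^2\Big).$$
Each inner product is centered Gaussian given $\mathcal G_{s-1}$. By (A2) and (A.7), the conditional $L^{2(m+1)r}$ norm of the right side is $\lesssim\delta^{|k|}$.

Now $\partial_kL_{i,t}$ equals $L_{i,t}$ times a sum, over partitions of $k$, of products of derivatives of $\log L_{i,t}$. Hölder's inequality therefore gives

$$\|\partial_kL_{i,t}(z)\|_{r,\mathcal V}\lesssim\delta^{|k|}\qquad(z\in\mathcal B_i,\ 0\le|k|\le m+1).\tag{A.8}$$

**Cancellation across rows.** Summing (A.8) over the rows would give only $\|R_J\|_{L^r}\lesssim n\delta\kappa$. To reach $\sqrt n\,\kappa$, we use the Gaussian inequality of Pisier (1986). For a standard Gaussian vector $N$, a smooth integrable function $F$ and $r\ge2$, it states that
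$$\|F(N)-\mathbb EF(N)\|_{L^r}\le C\sqrt r\,\big\||\nabla F(N)|\big\|_{L^r},$$
with an absolute constant $C$. Applied conditionally on $\mathcal G_{t-1}$, it gives

$$\|R_t-R_{t-1}\|_{L^r}\lesssim\big\||\nabla_{N_t}R_t|\big\|_{L^r},\qquad\nabla_{N_t}R_t=\sum_{i=1}^n\Lambda_i(L_{i,t}\Delta_{i,t}).\tag{A.9}$$

By the Leibniz rule and (A.6),
$$\sigma\sqrt n\,\Lambda_i(L_{i,t}\Delta_{i,t})=\alpha_iZ^u_{i,S_t}+w_i,$$
where every $\alpha_i$ vanishes unless $|S_t|\le Kn$, and
$$|\alpha_i|+|w_i|\lesssim Q_i:=\sum_k\ \sum_{I\subset\{1,\dots,|k|\}}\delta^{|k|-|I|-1}\int|\partial_{k_I}L_{i,t}|\,d|\mu_{i,k}|.$$
Minkowski's inequality, (A.8) and Lemma 1(iii) give $\|Q_i\|_{r,\mathcal V}\lesssim\kappa$.

The vectors $\alpha_iZ^u_{i,S_t}$ can now be summed using the operator norm:
$$|\nabla_{N_t}R_t|\le\frac1{\sigma\sqrt n}\Big\{\nu\Big(\sum_i\alpha_i^2\Big)^{1/2}+\sum_i|w_i|\Big\}\lesssim\Big(1+\frac\nu{\sqrt n}\Big)\Big(\sum_iQ_i^2\Big)^{1/2}.$$
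Since $r\ge2$, the last factor has conditional $L^r$ norm at most $(\sum_i\|Q_i\|_{r,\mathcal V}^2)^{1/2}\lesssim\sqrt n\,\kappa$. The variable $\nu$ is $\mathcal V$-measurable. Combining Lemma 2 and (A.9) with $R_0=0$ and $J\le K$, we conclude that

$$\|R_J\|_{L^r}\lesssim\sqrt n\,\kappa.\tag{A.10}$$

**Multiplicative comparison.** Put $a=(np)^{-10}$, so that $a^{-1/r}\le e^{10}$. Since $0\le\Psi\le1$, Hölder's inequality in (A.5) gives
$$|\Phi'(u)|\le\Phi(u)^{1-1/r}\|R_J\|_{L^r}\le e^{10}\,(\Phi(u)+a)\,\|R_J\|_{L^r}.$$
By (A.10), the derivative of $\log(\Phi(u)+a)$ is at most $\varepsilon$ in absolute value once $C_m$ is large enough. Integrating over $u\in[0,1]$ proves Theorem 1. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3 and Remark 2

Constants here depend on $\mathsf M$. Call a quantity *negligible* if it is at most $C(pb)^Ce^{-b/C}$. We take $b=\lceil C_1\log(np)\rceil$. For $C_1$ large, each negligible quantity below is smaller than $n^{-2}$ and than any required constant.

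**Truncation.** Put $X'_k=X_k^{(b)}\mathbf 1\{|X_k^{(b)}|\le b\}$. By (G1), $\mathbb P(X'\ne X)$ is negligible. By the Cauchy–Schwarz inequality, so are $|\mathbb EX'|$ and $\|\Sigma_X'-\Sigma_X\|_*$, where $\Sigma'_X=\mathrm{Cov}(X')$ has bandwidth $b$. The matrix $\Sigma'$ formed from $\Sigma_X'$ as in (G2) has eigenvalues in $[1/(2\mathsf M),2\mathsf M]$.

Write the law in (1) as $\mathcal N(BX,H)$, and define $B',H'$ from $\Sigma_X'$ in the same way. The matrices $H$ and $H'$ are Schur complements in $\Sigma$ and $\Sigma'$, so their eigenvalues are bounded above and below. By Pinsker's inequality, the total variation distance between $\mathcal N(Bx,H)$ and $\mathcal N(B'x,H')$ is negligible whenever $\|x\|_\infty\le b$. The second generator can be realized as
$$\widehat X'=B'X'+[-B',\,I]\,(\Sigma')^{1/2}\zeta,\qquad\zeta\sim\mathcal N(0,I_{2p}),$$
with $\zeta$ independent of $X'$.

**Row and column sums.** We use polynomial approximation, as in Demko et al. (1984). Let $Q$ be either $\Sigma_X'$, or $\Sigma'$ with each coordinate placed next to its knockoff. Then $Q$ has bandwidth at most $2b+1$. For $\alpha\in\{-1,1/2\}$,
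$$Q^\alpha=(2\mathsf M)^\alpha\sum_{l\ge0}\binom\alpha l\Big(\frac Q{2\mathsf M}-I\Big)^l,\qquad\Big|\binom\alpha l\Big|\le1.$$
The $l$th matrix power is symmetric and has at most $(4b+2)l+1$ nonzero entries per row. Its operator norm is at most $(1-1/(4\mathsf M^2))^l$. Applying Cauchy–Schwarz to each row gives $\|Q^\alpha\|_*\le C\sqrt b$. Hence $(X',\widehat X')=A(X',\zeta)$ with $\|A\|_*\le Cb$.

**Conclusion.** Put $\zeta_k'=\zeta_k\mathbf 1\{|\zeta_k|\le b\}$ and $Z'=A(X',\zeta')$. Then $Z'$ satisfies (A1) with $K^C$ in place of $K$. Its mean and covariance differ negligibly from $0$ and $\Sigma'$, both of which are invariant under swaps. Thus $\eta_1,\eta_2\le n^{-2}$ and $\kappa\le3\delta^2$.

The samples generated from $Z$ and from $Z'$, including their responses, are within $C/n$ in total variation. Theorem 2 now gives the claim when $K^C\sqrt n\,\delta^2\le1$, and the claim is trivial otherwise.

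For Remark 2, use the same construction with $\widehat\Sigma_X$ in the generator, and let $\widehat B$ and $\widehat\Sigma$ be the corresponding matrices. The norm bounds hold with $K$ in place of $b$. Up to a negligible error,
$$\mathrm{Cov}(Z')-\widehat\Sigma=\binom I{\widehat B}(\Sigma_X-\widehat\Sigma_X)\binom I{\widehat B}^{\!\top}.$$
The matrix $\widehat\Sigma$ is invariant under swaps, and a swap changes only two rows and two columns. Hence $\eta_2\le K^C\|\widehat\Sigma_X-\Sigma_X\|_*+n^{-2}$, which gives the additional term. ∎

### B.2 Proof of Theorem 4

Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent standard Gaussians. The function $x\mapsto\mathbb E\psi(x+\zeta)$ is bounded and nonconstant, so it is not a polynomial. We can therefore choose $\beta_0$ with $\mathbb E\psi^{(m)}(\beta_0+\zeta)\ne0$.

**Means of the scores.** Under (3), the coordinates in $\mathcal H_1$ are independent standard Gaussians. For $j\in\mathcal H_1$, integration by parts gives
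$$\mathbb E[X_jY]=\delta\,\mathbb E\psi'(\beta_0+\zeta)\asymp\delta.$$
For a null $j$ in the first block,
$$\mathbb E[X_j\mid X_{\mathcal H_1}]=\frac{\sqrt{2/\pi}}{2d}\prod_{k\le m}\mathrm{sgn}(X_k).$$

Expand $\psi(\beta_0+\delta\sum_{k\le s}\zeta_k)$ to order $m$ in $\delta(\zeta_1+\dots+\zeta_m)$. Among monomials of degree at most $m$, only $\zeta_1\cdots\zeta_m$ has nonzero expectation against $\prod_{k\le m}\mathrm{sgn}(\zeta_k)$. The remainder contributes $O(\delta^{m+1})$. By symmetry, every null $j$ satisfies

$$\mathbb E[X_jY]=\frac{(2/\pi)^{(m+1)/2}}{2d}\,\delta^m\big\{\mathbb E\psi^{(m)}(\beta_0+\zeta)+o(1)\big\}.\tag{B.1}$$

Also $\mathbb E[\widehat X_jY]=0$ for all $j$.

**Part 1.** Replace each $Z_k$ by $Z_k\mathbf 1\{|Z_k|\le\log n\}$. This changes the sample with probability $o(1)$. Any $m$ coordinates remain i.i.d. and centered, so $\eta_l=0$ for $l\le m$. Conditions (A1)–(A3) hold with $A=I$ and $K=O(\log n)$. For $C$ large, $\varepsilon=K^{C_m}\sqrt n\,s^{-m/2}\to0$, and Theorem 2 applies.

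For the power statement, sub-Gaussian concentration gives $\max_k|G_{1,k}-\mathbb EG_{1,k}|=O_P(\sqrt{\log n})$. Hence $\min_jW_j\ge-O_P(\sqrt{\log n})$, while $t=\min_{j\in\mathcal H_1}W_j$ is of order $\sqrt{n/s}\gg\sqrt{\log n}$. With probability tending to one, the ratio defining $T_q$ is at most $1/s$ at level $t$, and so $T_q\le t$.

**Part 2.** Here $\sqrt n\,\delta^m\to\infty$. The mean calculations show that $\min_{1\le j\le p}|\mathbb EG_{1,j}|\to\infty$. The knockoff scores have mean zero, and all variances are bounded. Chebyshev's inequality gives $\max_j\mathbb P(W_j\le0)\to0$.

Thus only $o_P(p)$ statistics are nonpositive. With probability tending to one, $T_q$ is the smallest nonzero $|W_j|$, and every positive statistic is selected. The false discovery proportion then converges in probability to the fraction of nulls, $d/(d+m)$. Since it is bounded, its expectation converges too.

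**Part 3.** Write $\mathbb E[\mathrm{sgn}(\zeta)e^{\mathrm it\zeta}]=\mathrm i\,e^{-t^2/2}g(t)$. The function $g$ is real, smooth and odd, with $g'(0)=\sqrt{2/\pi}$. One block has characteristic function
$$e^{-|t|^2/2}\{1+\mathrm i^{m+1}Q(t)\},\qquad Q(t)=\frac1{2d}\prod_{k\le m}g(t_k)\sum_{l\le d}g(t_{m+l}).$$

Let $\chi$ be the characteristic function of $Z$, and evaluate at $t=\delta\mathbf 1$. There $Q=O(\delta^{m+1})$, and $\partial_jQ$ is positive and of order $\delta^m$ for every coordinate $j$ of the block. Moreover,
$$\chi=e^{-p\delta^2}\{1+O(\delta^{m+1})\}^{s/m}\to e^{-(m+d)/m}.$$
Differentiating $\chi$ gives
$$\mathbb E\big[(X_j-\widehat X_j)e^{\mathrm i\delta\sum_kZ_k}\big]=-\mathrm i(\partial_j-\partial_{j+p})\chi=\mathrm i^m\,\frac{\chi\,\partial_jQ}{1+\mathrm i^{m+1}Q}.$$

Multiply by $\mathrm i^{-m}$ and take real parts. This shows that $\mathbb EW_j$ is positive and of order $\sqrt n\,\delta^m\to\infty$, uniformly in $j$. Since $\mathrm{Var}(W_j)\le4$, the argument of part 2 applies. Every variable is now null, so the FDR tends to one. ∎

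### B.3 Proof of Corollary 1

By Section B.1, we may work with the sample generated from $Z'$. We approximate the estimator by an iterative method, a device also used by Han (2025).

**Approximation by a perturbed iteration.** By Lemma 2, there is a deterministic $L=n^{o(1)}$ such that, with probability tending to one, the smooth part of the objective has Hessian between $\mu I$ and $LI$ everywhere.

Run proximal gradient descent from zero with step $1/L$, using $G_t/\sqrt n+\mu\theta_{t-1}$ as the gradient. The proximal step handles the $\ell_1$ penalty and the box. Take $\sigma=\gamma^2$ and $J=\lceil2(L/\mu)\log n\rceil$. For large $n$, (A1)–(A3) hold with $n^{2c'}$ in place of $K$. For $c'$ small enough, Theorem 1 therefore applies with $\varepsilon\le n^{-c}$.

The unperturbed step is a contraction with factor $1-\mu/L$ and fixed point $\widehat\theta$. Hence, with probability tending to one,
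$$\sqrt n\,|\theta_J-\widehat\theta|\le n^{-3/2}\sqrt{2p}+\frac\sigma\mu\max_{t\le J}|N_t|\le n^{o(1)}\gamma^2\sqrt p.$$
Let $W$ be the coefficient-difference statistic of $\theta_J$, scaled as $W^\circ$. On the same event,

$$\#\{j:|W_j-W_j^\circ|>\gamma\}\le n^{o(1)}\gamma^2p=o(\gamma p).\tag{B.2}$$

**Balance of the null signs.** Order the nulls by decreasing $|W_j|$, breaking ties by index. For $k\le|\mathcal H_0|$, let $s_j=\mathrm{sgn}(W_j)$ if $j$ is among the first $k$ nulls, and $s_j=0$ otherwise. Put $U_k=\sum_js_j$.

Sign flips do not change this order. For distinct nulls $j$ and $l$, Theorem 1 therefore gives
$$\mathbb E[s_js_l]=\mathbb P(s_js_l=1)-\mathbb P(s_js_l=-1)\le2\varepsilon\{\mathbb P(s_js_l=-1)+(np)^{-10}\}.$$
Summing over pairs yields $\mathbb EU_k^2\le k+4\varepsilon k^2$.

Fix $a\in(0,1/4)$. Apply Chebyshev's inequality at those points $k_i=\lceil(1+a)^i\sqrt{\log n}\rceil$, $i\ge0$, that do not exceed $|\mathcal H_0|$. The probability that $|U_{k_i}|>ak_i$ for some $i$ is
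$$O\big((\log n)^{-1/2}+\varepsilon\log n\big)=o(1).$$
The increments of $U_k$ are at most one in absolute value. Thus, with probability tending to one, $|U_k|\le2ak+\sqrt{\log n}+2$ for all $k$.

Let $V_\pm(t)=\#\{j\in\mathcal H_0:\pm W_j\ge t\}$. For $t>0$ and $k=V_+(t)+V_-(t)$, we have $U_k=V_+(t)-V_-(t)$. Since $a$ is arbitrary,
$$V_+(t)\le(1+o_P(1))\,V_-(t)+o_P(\log n)\qquad\text{uniformly over }t>0.$$
Apply this bound at $t-\gamma$, and use (B.2) on both sides to pass from $W$ to $W^\circ$. This proves Corollary 1. ∎
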